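# Lower Bounds for the Herzel–Recchioni–Zirilli Method That Hold for Every Choice of Stepsizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratically convergent method of Herzel, Recchioni and Zirilli for linear programming was expected to need a number of steps nearly independent of the number $n$ of variables. We bound the least number of undamped steps from the center, over all sequences of positive stepsizes. If the iterates must be nonnegative, this number can be exponential in the bit length of the data, already for $n=13$. With no condition on the iterates, $n/2$ steps can be necessary, and for problems in general position $n$ suitably chosen steps reach any accuracy.

## 1. INTRODUCTION

Throughout, $e=(1,\dots,1)^T\in\mathbb R^n$, $X=\operatorname{Diag}(x)$, and vectors are compared componentwise. We consider problems in the canonical form of Karmarkar [1],

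$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=n,\quad x\ge0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $Ae=0$. The usual variables have been multiplied by $n$, which puts the center at $e$ and affects neither the stepsizes nor the number of steps. Let $M$ be $A$ with the row $e^T$ appended, and let

$$T=\ker M,\qquad \Sigma=e+T,\qquad \Lambda=\{x\in\Sigma: x\ge0\},\qquad d=\dim T=n-m-1 .$$

We write $\operatorname{gap}(x)$ for $c^Tx$ minus the optimal value, and $L$ for the bit length of rational data.

In 1991 S. Herzel, M. C. Recchioni and F. Zirilli [2] (see also the report [3]) proposed to solve (1.1) by following the trajectory from $e$ of the vector field

$$f(x)=-Xs(x),\qquad s(x)=c-M^T(MXM^T)^{-1}MXc,\qquad x\in\Sigma. \tag{1.2}$$

They integrate it by the linearly implicit Euler scheme

$$[I-h_kJ(x^k)](x^{k+1}-x^k)=h_kf(x^k),\qquad x^0=e, \tag{1.3}$$

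where $J$ is the derivative of $f$ and the system is solved in $T$. For stepsizes of order $1/\|f(x^k)\|$ they proved local quadratic convergence to a unique nondegenerate minimizer. From this and from ten test problems they inferred that the number of steps needed for a given accuracy should hardly depend on $n$. The flow of (1.2) is now called the Fisher–Rao gradient flow, and its rate of convergence is estimated by J. Müller, S. Çaycı and G. Montúfar [4]. The scheme (1.3) is an instance of pseudo-transient continuation [5].

We know of no published lower bound for (1.3), but there are several for related methods. In 1989 N. Megiddo and M. Shub [6] found affine scaling trajectories, starting near the boundary, that pass close to all vertices of a Klee–Minty cube. In 1993 M. J. D. Powell [7] showed that Karmarkar's algorithm can take a number of steps linear in the number of constraints. In 2018 X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig [8] proved a bound exponential in the dimension for methods that stay near the logarithmic central path. It has since been extended to all self-concordant barriers [9] and to Markov decision processes [10]. These exponential bounds need a neighborhood of the path and data of exponential bit length.

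The stepsizes in (1.3) are free, so an example that defeats one stepsize rule says little about the method. This suggests two questions.

(i) Can the stepsizes be chosen so that (1.3) becomes a polynomial interior point method?

(ii) If the iterates may leave $\Lambda$, can the stepsizes be chosen so that the number of steps does not depend on $n$?

Both answers are negative, even if the stepsizes are chosen with full knowledge of the solution. No neighborhood of a path is assumed, and all our examples have a unique nondegenerate minimizer.

Section 2 derives some identities for one step. In Section 3 we construct problems with 13 variables on which nonnegative iterates need $2^{\Omega(L)}$ steps to reach a gap of $1/4$. On larger problems, positive iterates need $\Omega(n^{1/20})$ steps merely to halve the gap. In Section 4 we show that, with no restriction on the iterates, $n/2$ steps can be needed to come near the minimizer. On other problems, $\Omega(\sqrt{\log n})$ steps are needed to divide a weighted error by four.

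In Section 5 we show that the bounds $2^{\Omega(L)}$ and $n/2$ are of the right order, the second for problems in general position. For such problems we also show that any positive feasibility tolerance allows a quasipolynomial number of steps, independent of $L$. Section 6 collects the conclusions.

## 2. THE LINEARLY IMPLICIT STEP

**DEFINITION 2.1.** A point $x\in\Sigma$ is *regular* if $MXM^T$ is invertible. A stepsize $h>0$ is *admissible* at a regular point $x$ if $I-hJ(x)$ is invertible on $T$. The step then leads to
$$x^+=x+h[I-hJ(x)]^{-1}f(x).$$
A *run* is a sequence $x^0=e,x^1,\dots,x^N$ produced by such steps, and we put $t_k=h_0+\dots+h_{k-1}$. The run is *feasible* if all $x^k\ge0$, *interior* if all $x^k>0$, and *$\tau$-feasible* if all $x^k\ge-\tau e$.

At a regular point, with $s=s(x)$, we have

$$Xs\in T,\qquad s-c\in T^\perp,\qquad e\in T^\perp. \tag{2.1}$$

Adding a multiple of $e$ to $c$ does not change $s$. Hence all our examples can be given the optimal value zero, as is assumed in [2].

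**LEMMA 2.2.** *For a step from $x$ to $x^+$, let $\mu=e-h\,s'(x)(x^+-x)$, where $s'$ is the derivative of $s$ on $\Sigma$. Then $\mu\in T^\perp$, and*

$$(1+hs_i)\,x_i^+=\mu_ix_i\qquad(i=1,\dots,n), \tag{2.2}$$

$$c^T(x-x^+)=h\sum_i x_i^+s_i^2. \tag{2.3}$$

*Moreover, $x_i=0$ implies $x_i^+=0$.*

*Proof.* For $g\in T$ we have $s'g\in T^\perp$ and $(Jg)_i=-s_ig_i-x_i(s'g)_i$. Substitution in (1.3) gives (2.2).

Multiply (2.2) by $s_i$ and sum over $i$. The right side gives $\mu^TXs=0$. Also $s^Tx=e^TXs=0$, so that $s^Tx^+=c^T(x^+-x)$. This proves (2.3).

If $x_i=0$, the $i$th component of $(I-hJ)g$ is $(1+hs_i)g_i$. The vector $x-e\in T$ has nonzero $i$th component, so admissibility forces $1+hs_i\neq0$. Then (2.2) gives $x_i^+=0$. ∎

Every affine space $e+T$ on which $e^Tx$ is constant comes from a problem (1.1): take as rows of $A$ a basis of $(T+\mathbb Re)^\perp$. We therefore describe examples by their equations.

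Suppose that the variables fall into groups, each with constant sum, and that no equation involves two groups. We call the groups *factors*. Then $s$ and $J$ split, a run consists of runs of the factors with common stepsizes, and Lemma 2.2 holds for each factor.

An *interval of rate* $r>0$ is a factor with two variables $a,b$, the equation $a+b=2$, and the cost $rb$.

**LEMMA 2.3.** *For an interval of rate $r$, put $u=1-b$. Along every run $0\le u^k\le rt_k/2$, and a step with $\lambda=hr$ satisfies*

$$u^+\ge\frac u2,\qquad u^+\ge\frac{\lambda}{2(1+\lambda u)}. \tag{2.4}$$

*If $u<1$ and $u^+\le1$, then $\lambda(1-u)\le2$.*

*Proof.* In the coordinate $u$ the field is $r(1-u^2)/2$. Hence, for $u\ge0$,
$$u^+=u+\frac{\lambda(1-u^2)}{2(1+\lambda u)}=\frac{2u+\lambda(1+u^2)}{2(1+\lambda u)} .$$
The second expression gives (2.4). The first gives $u^+\le u+\lambda/2$ and the last assertion. ∎

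## 3. AN EXPONENTIAL LOWER BOUND FOR FEASIBLE RUNS

In this section $K$ is a sufficiently large integer, and all constants implied by $O(\cdot)$ are absolute. Put
$$C=K^9,\qquad \delta=K^{-10},\qquad \kappa=1-\delta .$$
The variables are $p,q,w_1,w_2,z_0,z_1,z_2,v_1,v_2,a,b,a',b'$. With the abbreviations $\omega=p+q-2$, $u=1-b$ and $\zeta=z_1+z_2$, the equations are

$$\begin{gathered}
w_1=1+10\omega,\qquad w_2=1-11\omega,\qquad z_1-z_2=2\omega/K,\\
v_i=\kappa z_i+\delta\,[1-(i+1)u]\qquad(i=1,2),\\
z_0+z_1+z_2+v_1+v_2=5,\qquad a+b=2,\qquad a'+b'=2 .
\end{gathered} \tag{3.1}$$

They hold at $e$ and fix the sum of the variables, and $d=5$. The cost is

$$\Phi+Kb',\qquad\text{where}\quad \Phi=q+b+C\zeta. \tag{3.2}$$

The first eleven variables form a factor, and $(a',b')$ is an interval of rate $K$.

The idea is the following. The variables $z_1,z_2$ soon become negligible, but the corresponding components of $s$ vary about $K$ times as fast as $p/q$. The linearized step then keeps $z_1,z_2$ nonnegative only if $Kh^2=O(1)$. The variables $v_i$ make $z_1,z_2$ positive at the minimizer, so that a run cannot escape by setting one of them to zero. The interval $(a',b')$ prevents a large step at the beginning. It is classical that positivity restricts the stepsize of higher order schemes for linear systems [11]. Here the restriction comes from the linearization in a first order scheme.

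Let $\Lambda^\circ$ be the set of feasible points at which $p,w_1,w_2,z_0,z_1,z_2$ are positive.

**LEMMA 3.1.** *The problem (3.1), (3.2) has a unique nondegenerate minimizer. Every feasible point with gap at most $1/4$ lies in $\Lambda^\circ$ and has $q\le1/4$.*

*Proof.* The variables $q,b,b',v_1,v_2$ are coordinates on $\Sigma$. Since $\kappa\zeta=v_1+v_2+3\delta-5\delta b$, the cost is a constant plus
$$q+Kb'+(1-5C\delta/\kappa)\,b+C(v_1+v_2)/\kappa. \tag{3.3}$$
All coefficients are positive. Where these five variables vanish we have $z_i=i\delta/\kappa$ for $i=1,2$, and the other variables are positive too. This point is therefore the unique nondegenerate minimizer, and (3.3) is the gap.

If the gap is at most $1/4$, then $q\le1/4$ and $u\ge2/3$. Hence $z_1,z_2>0$, because $v_1,v_2\ge0$. Moreover $\zeta=O(1/C)$ and $\omega=O(K/C)$, so $p,w_1,w_2,z_0>0$. ∎

Put $R=p+q$ and $\eta=q/R$. On $\Lambda$ we have $-1/10\le\omega\le1/11$, and so

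$$1.9\le R\le2.1,\qquad w_1,w_2\le2.1,\qquad w_1+w_2\ge1.9,\qquad |\omega|\le K\zeta/2. \tag{3.4}$$

By (2.3), $\Phi$ does not increase along a feasible run. Along such a run, therefore, $\zeta\le2+2/C$ and $z_0\ge1/2$.

We call $x\in\Lambda^\circ$ *good* if
$$1\le p/q\le2,\qquad |u|\le1/10,\qquad z_0\ge1/2 .$$
At a good point $v_i\ge\delta/2$ and $\kappa z_i\le v_i$, and the first eleven variables are positive.

We index the components of $s$ and $\mu$ by the names of the variables, and put $\hat s_i=s[z_i]+\kappa s[v_i]$ and $\hat\mu_i=\mu[z_i]+\kappa\mu[v_i]$ for $i=1,2$. Since $s-c\in T^\perp$, we have

$$s[q]-s[p]=1, \tag{3.5}$$
$$s[p]+10s[w_1]-11s[w_2]+(\hat s_1-\hat s_2)/K=0, \tag{3.6}$$
$$\hat s_1+\hat s_2-2(1+\kappa)s[z_0]=2C, \tag{3.7}$$
$$s[b]-s[a]+\delta\,(2s[v_1]+3s[v_2]-5s[z_0])=1. \tag{3.8}$$

Indeed, the coefficients on each left side form a vector $g\in T$, and the right side is $c^Tg$. The vector $\mu$ satisfies the same four relations with right sides zero.

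Let $V$ and $U$ be the derivatives of $\omega$ and $u$ in the direction $f=-Xs$. Since $f\in T$, the equations (3.1) and (3.5) give

$$\begin{gathered}
s[p]=-\frac VR-\eta,\qquad s[w_1]=-\frac{10V}{w_1},\qquad s[w_2]=\frac{11V}{w_2},\qquad s[a]=-\frac Ua,\qquad s[b]=\frac Ub,\\
z_2s[z_2]-z_1s[z_1]=2V/K,\qquad v_is[v_i]=\kappa z_is[z_i]+(i+1)\delta U,\\
z_0s[z_0]=-(1+\kappa)(z_1s[z_1]+z_2s[z_2])-5\delta U .
\end{gathered} \tag{3.9}$$

**LEMMA 3.2.** *At a good point, $s[z_i]>0$ and $s[v_i]>0$ for $i=1,2$, and $s[z_0]<0$. Moreover*
$$0<U=O(1),\qquad V=O(KC\zeta),\qquad \hat s_i\le2s[z_i]+O(1).$$

*Proof.* Put $G=1/R+100/w_1+121/w_2$. By (3.9), the relation (3.6) reads $\hat s_1-\hat s_2=K(GV+\eta)$. Eliminating $V$, $s[v_i]$ and $s[z_0]$ from this and from (3.7), we get
$$\alpha_1s[z_1]-\alpha_2s[z_2]=\varphi,\qquad \beta_1s[z_1]+\beta_2s[z_2]=\Gamma,$$
where $\varphi=O(K+|U|)$, $\Gamma=2C+O(|U|)$, and
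$$\alpha_i=1+\frac{\kappa^2z_i}{v_i}+\frac{K^2Gz_i}2\ge1,\qquad 1\le\beta_i=1+\frac{\kappa^2z_i}{v_i}+\frac{2(1+\kappa)^2z_i}{z_0}=O(1).$$
Thus
$$s[z_1]=\frac{\alpha_2\Gamma+\beta_2\varphi}{\alpha_1\beta_2+\alpha_2\beta_1},\qquad s[z_2]=\frac{\alpha_1\Gamma-\beta_1\varphi}{\alpha_1\beta_2+\alpha_2\beta_1}.$$
Both are at most $|\Gamma|+|\varphi|=O(C+|U|)$ in absolute value. By (3.9), $s[v_i]$ and $s[z_0]$ are also $O(C+|U|)$.

Now (3.8) gives $U(1/a+1/b)=1+O(\delta C+\delta|U|)$. Since $\delta C=1/K$, we obtain $0<U=O(1)$. Then $\Gamma\ge C$ and $\varphi=O(K)$, so that $0<s[z_i]=O(C)$. The other assertions follow from (3.9). ∎

The next three lemmas concern a step, of any admissible size $h$, from a good point $x$ to a point $x^+\in\Lambda^\circ$.

**LEMMA 3.3.** *We have*

$$h\,|s[z_0]|<1,\qquad hz_is[z_i]\le5,\qquad z_i^+\le\frac{40z_i}{1+hs[z_i]}\qquad(i=1,2), \tag{3.10}$$
$$\bigl|\mu[p]+10\mu[w_1]-11\mu[w_2]\bigr|\le40/K, \tag{3.11}$$
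$$\mu[p]=\frac{R^+}R\Bigl(1-\frac{hV}R-h(\eta-\eta^+)\Bigr), \tag{3.12}$$
$$|u^+-u|=O(h+\delta). \tag{3.13}$$

*Proof.* By (2.2) and Lemma 3.2, $\mu[z_i]>0$ and $\mu[v_i]\ge0$ for $i=1,2$, while $\mu[z_0]\le z_0^+/z_0\le10$. The relation (3.7) for $\mu$ gives
$$0<\hat\mu_1+\hat\mu_2=2(1+\kappa)\mu[z_0]\le40 .$$
Hence $1+hs[z_0]>0$ and $\mu[z_i]\le40$. Since $z_is[z_i]\le z_0|s[z_0]|$ and $z_0\le5$, this proves (3.10). Also $|\hat\mu_1-\hat\mu_2|\le40$, so (3.11) follows from (3.6) for $\mu$.

Adding the equations (2.2) for $p$ and $q$, and using $\mu[p]=\mu[q]$, we find $\mu[p]R=(1+hs[p])R^++hq^+$. This is (3.12).

Finally, (3.8) for $\mu$ gives $\mu[a]-\mu[b]=O(\delta)$, whereas by (2.2)
$$\mu[a]-\mu[b]=(u^+-u)\Bigl(\frac1a+\frac1b\Bigr)-hU\Bigl(\frac{a^+}{a^2}+\frac{b^+}{b^2}\Bigr).$$
This proves (3.13). ∎

**LEMMA 3.4.** *If $h\le1/10$, then*
$$p/q\le p^+/q^+\le(1+2h)\,p/q. \tag{3.14}$$
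*If moreover $h\ge K^{-3}$, then $\zeta^+=O(K^{-12})$.*

*Proof.* We first show that $hs[w_j]>-2$ for $j=1,2$.

Suppose that $hs[w_1]\le-2$. Then $V>0$, $\mu[w_1]\le-w_1^+/w_1$ and $\mu[w_2]\ge w_2^+/w_2$. By (3.4) we get $10\mu[w_1]-11\mu[w_2]\le-9$, and (3.12) gives $\mu[p]\le2$. This contradicts (3.11). If $hs[w_2]\le-2$, then $V<0$, and in the same way $10\mu[w_1]-11\mu[w_2]\ge9$ and $\mu[p]\ge0$. This also contradicts (3.11).

It follows from (3.9) that $h|V|\le1/2$ and $h|s[p]|\le1/2$. The relation $\mu[p]=\mu[q]$ now gives
$$\frac{p^+}{q^+}=\frac pq\Bigl(1+\frac h{1+hs[p]}\Bigr),$$
which proves (3.14).

Now let $h\ge K^{-3}$. We claim that
$$w_j\ge1/2\quad\text{implies}\quad s[z_j]\ge C/3\qquad(j=1,2). \tag{3.15}$$
If $w_2\ge1/2$, then $|s[w_2]|\le11/h$. Together with $s[w_1]>-2/h$ and (3.6), this gives $\hat s_1-\hat s_2\le O(K/h)=O(K^4)$. By (3.7) and (3.10), $\hat s_1+\hat s_2\ge2C-4K^3$. Hence $\hat s_2\ge C-O(K^4)$, and Lemma 3.2 gives $s[z_2]\ge C/3$. The case $j=1$ follows in the same way from $|s[w_1]|\le10/h$ and $s[w_2]>-2/h$.

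Let $z_j$ be the larger of $z_1,z_2$. By (3.1) we have $w_j\ge1$, so (3.15) and (3.10) give $z_j\le15/(hC)$. Thus $\zeta\le30/(hC)=O(K^{-6})$, and by (3.4) both $w_1$ and $w_2$ exceed $1/2$. Using (3.15) and (3.10) once more, we obtain
$$\zeta^+\le120\,\zeta/(hC)=O(K^{-12}).\qquad∎$$

**LEMMA 3.5.** *There is an absolute constant $\gamma_1\ge4$ such that $\zeta\le K^{-11}$ implies $h\le\gamma_1K^{-1/2}$.*

*Proof.* By Lemma 3.2, $V=O(1/K)$. By (3.10), $\zeta^+\le40\zeta$, so $\omega$ and $\omega^+$ are $O(K^{-10})$. From (2.2), (3.9) and (3.12),
$$\mu[w_j]=1+O\Bigl(\frac{1+h}K\Bigr),\qquad \mu[p]=1-h(\eta-\eta^+)+O\Bigl(\frac{1+h}K\Bigr).$$
Therefore (3.11) yields
$$h(\eta-\eta^+)=O\bigl((1+h)/K\bigr). \tag{3.16}$$

Since $1/3\le\eta\le1/2$, the number $s[q]=1-\eta+O(1/K)$ lies in $(0,1)$. The relation $\mu[p]=\mu[q]$ gives
$$\frac{q^+}q=\Bigl(1-\frac h{1+hs[q]}\Bigr)\frac{p^+}p\le\frac1{1+h}\,\frac{p^+}p .$$
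With $\rho=p/q\in[1,2]$, it follows that
$$\eta-\eta^+\ge\frac1{1+\rho}-\frac1{1+\rho(1+h)}\ge\frac{\rho}{(1+\rho)^2}\,\frac h{1+h}\ge\frac29\,\frac h{1+h}.$$
By (3.16), $[h/(1+h)]^2=O(1/K)$. ∎

**THEOREM 3.6.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $K$.*

*(a) Every feasible run for (3.1), (3.2) that ends with gap at most $1/4$ has more than $\gamma\sqrt K$ steps. Since $L=O(\log K)$, this number is $2^{\Omega(L)}$.*

*(b) Add $K^{10}$ intervals of rate 1 as further factors, so that $n=13+2K^{10}$. Every interior run that halves the initial gap has more than $\gamma\sqrt K=\Omega(n^{1/20})$ steps.*

*Proof.* Consider a run for (3.1), (3.2) that has $N\le\gamma\sqrt K$ steps, where $\gamma\le1$, and that stays in $\Lambda^\circ$. We show by induction that all its iterates are good and all its stepsizes are at most $\gamma_1K^{-1/2}$.

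Suppose that this holds for $x^0,\dots,x^k$ and $h_0,\dots,h_{k-1}$, with $k<N$. Call a step *long* if its size is at least $K^{-3}$. The other steps have total size at most $K^{-5/2}$. To bound $h_k$ we may assume that step $k$ is long.

If it is the first long step, then $t_k\le K^{-5/2}$. By Lemma 2.3 we have $1-b'\le1/2$ at $x^k$, and feasibility of $x^{k+1}$ forces $h_k\le4/K$.

Otherwise let $x^l$, with $l\le k$, be the iterate produced by the last preceding long step. By Lemma 3.4, $\zeta^l=O(K^{-12})$. Between $x^l$ and $x^k$ the quantities $\eta$ and $b$ change by $O(K^{-5/2})$, by (3.14) and (3.13). Since $q=(2+\omega)\eta$ and $|\omega|\le K\zeta/2$, the inequality $\Phi^k\le\Phi^l$ gives
$$(C-K)\zeta^k\le(C+K)\zeta^l+O(K^{-5/2}).$$
Hence $\zeta^k=O(K^{-23/2})$, so $\zeta^k\le K^{-11}$, and Lemma 3.5 gives $h_k\le\gamma_1K^{-1/2}$.

In every case $t_{k+1}\le\gamma\gamma_1$. By (3.14) and (3.13), at $x^{k+1}$ we have
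$$1\le p/q\le\exp(2\gamma\gamma_1),\qquad |u|=O(\gamma\gamma_1+\delta\sqrt K).$$
We fix $\gamma\le1/(4\gamma_1)$ so small that these bounds make $x^{k+1}$ good. This completes the induction. In particular,
$$t_N\le1/4,\qquad q^N\ge R^N/3>1/2. \tag{3.17}$$

A feasible run that ends with gap at most $1/4$ ends in $\Lambda^\circ$ with $q\le1/4$, by Lemma 3.1. By the last assertion of Lemma 2.2 it lies in $\Lambda^\circ$ throughout. So (3.17) proves (a).

In (b), the initial gap is at most $K^{10}+3K^9$. An interior run with $N\le\gamma\sqrt K$ steps satisfies (3.17). By Lemma 2.3, each added interval then still contributes at least $7/8$ to the gap, so the gap has not been halved. ∎

## 4. A LOWER BOUND FOR ARBITRARY RUNS

We now impose no condition on the iterates. For large $h$ the step of Lemma 2.3 becomes Newton's iteration $u\mapsto(u+1/u)/2$ for the sign function. It is well known that this iteration sends small values to large ones and then only halves them [12, Chapter 5]. We use this effect to force a separate step for each time scale.

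**THEOREM 4.1.** *Let $\nu\ge2$ and $Q=2^{2\nu+4}$.*

*(a) Consider the product of $\nu$ intervals with rates $Q,Q^2,\dots,Q^\nu$, so that $n=2\nu$, and let $x^*$ be its minimizer. Every run with $N<n/2$ steps satisfies*
$$\|x^N-x^*\|_\infty\ge\tfrac78\|x^0-x^*\|_\infty .$$

*(b) Take instead $Q^{\nu-j}$ intervals of rate $Q^j$ for each $j=1,\dots,\nu$. Let $E(x)=\sum_ic_i|x_i|$, which equals the gap at feasible points. Every run with $E(x^N)\le E(x^0)/4$ has $N\ge\frac13\sqrt{\log_2n}$.*

*Proof.* Let $N<\nu$ and $\theta=2^{-\nu-1}$. The $\nu$ sets
$$W_j=[\theta Q^{-j},\,2\theta^{-1}Q^{-j}]$$
are disjoint, because $2/\theta^2<Q$. At least $\nu-N$ of them contain none of $t_1,\dots,t_N$. Take such a set $W_j$ and an interval of rate $r=Q^j$.

If $rt_N<\theta$, then $u^N\le\theta/2\le1/8$ by Lemma 2.3. Otherwise there is a $k$ with $rt_k<\theta$ and $rt_{k+1}>2/\theta$. Then $u^k\le\theta/2$ and $rh_k\ge1/\theta$, so (2.4) gives
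$$u^{k+1}\ge\frac1{3\theta},\qquad u^N\ge\frac{2^{-(\nu-2)}}{3\theta}=\frac83 .$$
In both cases $|b^N|=|1-u^N|\ge7/8$. Since $b=0$ at $x^*$ and $\|x^0-x^*\|_\infty=1$, this proves (a).

In (b) we have $E(x^0)=\nu Q^\nu$ and $E(x^N)\ge\frac78(\nu-N)Q^\nu$. Hence $E(x^N)\le E(x^0)/4$ requires $N\ge5\nu/7$. Finally, $n\le4Q^{\nu-1}$ gives $\log_2n\le3\nu^2$. ∎

## 5. THE SIMULATION OF PIVOTS AND UPPER BOUNDS

A *basis* is a set $B$ of $m+1$ indices for which $M_B$ is invertible. Its basic solution $x^B$ is the point of $\Sigma$ that vanishes outside $B$, and $B$ is *feasible* if $x^B\ge0$. If $x_i^B\ne0$ for all $i\in B$, then $x^B$ is regular and $s(x^B)$ is the vector of reduced costs of the simplex method.

**DEFINITION 5.1.** A basis $B$ is *generic* if $x^B_i\neq0$ for all $i\in B$, and the numbers $s_j(x^B)$, $j\notin B$, are nonzero and pairwise distinct. The problem is *in general position* if all its bases are generic.

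The problems of Theorem 4.1(a) are in general position. If all feasible bases are generic, the minimizer $x^*$ is unique. In that case every point of $\Lambda$ is regular, since its support contains a basis.

For $x,y\in\Sigma$ we write $x\rightsquigarrow y$ if every neighborhood $\mathcal U$ of $y$ has the following property: from each point sufficiently near $x$ that has no zero coordinate, some step leads into $\mathcal U$.

Such a step can be chosen to end at a point with no zero coordinate. Indeed, each coordinate of $x^+$ is a rational function of $h$ that is nonzero at $h=0$, so it suffices to perturb $h$. Choosing neighborhoods backwards, we see that a chain
$$e=y^0\rightsquigarrow y^1\rightsquigarrow\dots\rightsquigarrow y^N \tag{5.1}$$
yields runs of $N$ steps in which every $x^k$ is as close to $y^k$ as we please.

**LEMMA 5.2.** *Let all feasible bases be generic, and let $x\in\Lambda$ not be a vertex. Then $x\rightsquigarrow y$ for some $y\in\Lambda$ whose support is strictly contained in that of $x$.*

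*Proof.* Let $s=s(x)$. There is an $i$ with $x_i>0$ and $s_i\neq0$. Otherwise the cost would be constant on the smallest face containing $x$, hence on an edge, and some reduced cost would vanish.

Let $x(h)$ be the result of a step of size $h$ from $x$. It is a rational function of $h$, and all but finitely many $h>0$ are admissible. It vanishes outside the support of $x$, by Lemma 2.2. Let $(0,h^*)$, with $h^*\le\infty$, be the largest interval on which $x(h)$ is positive on that support for all admissible $h$. On this interval $x(h)\in\Lambda$ is bounded, so it has a limit $y\in\Lambda$ as $h\uparrow h^*$.

If $h^*<\infty$, maximality shows that $y$ has smaller support than $x$. If $h^*=\infty$, dividing (2.3) by $h$ gives $\sum_iy_is_i^2=0$, with the same conclusion. For a fixed admissible $h$ the step is continuous near $x$, and therefore $x\rightsquigarrow y$. ∎

**LEMMA 5.3.** *Let $B$ be a generic basis, feasible or not, and let $j\notin B$ satisfy $s_j(x^B)<0$. If $y\in\Sigma$ vanishes outside $B\cup\{j\}$ and $y_j\neq0$, then $x^B\rightsquigarrow y$.*

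*Proof.* Use $\xi=(x_k)_{k\notin B}$ as coordinates on $\Sigma$. The linear system (1.3) becomes
$$(1+hs_k(\xi))\,\xi_k^+=\xi_k\bigl[1-h\nabla s_k(\xi)^T(\xi^+-\xi)\bigr],\qquad k\notin B. \tag{5.2}$$
Fix $\xi_j^+=y_j$, and regard $h$ and the other $\xi_k^+$ as unknowns. For $\xi=0$, a solution is $h=-1/s_j(0)>0$ with $\xi_k^+=0$ for $k\ne j$.

At this solution the Jacobian with respect to the unknowns is diagonal. Its entries $s_j(0)y_j$ and $1-s_k(0)/s_j(0)$, $k\ne j$, are nonzero. By the implicit function theorem, (5.2) has a solution for all small $\xi$, with $h>0$ and with $x^+\to y$ as $\xi\to0$.

It remains to check that this $h$ is admissible when $\xi_j\neq0$. Row $k$ of $I-hJ$ is $(1+hs_k)e_k^T+h\xi_k\nabla s_k^T$, where $e_k$ is the $k$th unit vector. For $k\neq j$ it tends to $(1-s_k(0)/s_j(0))e_k^T$.

Divide row $j$ by $\xi_j$. Its off-diagonal entries stay bounded, and by (5.2) its diagonal entry is
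$$\frac{1-h\nabla s_j^T(\xi^+-\xi)}{y_j}+h\frac{\partial s_j}{\partial\xi_j}\;\longrightarrow\;\frac1{y_j}.$$
Hence the determinant is nonzero for small $\xi$. ∎

Let $\ell$ be the least number such that every vertex of $\Lambda$ is joined to $x^*$ by a path of at most $\ell$ edges along which the cost decreases. When the cost is constant on no edge, a theorem of G. Kalai [13] (see [14, Theorem 3.10]) gives $\ell\le2n^{1+\log_2d}$.

**THEOREM 5.4.** *Let $\varepsilon,\tau>0$.*

*(a) If all feasible bases are generic, there is a $\tau$-feasible run of at most $d+\ell\le d+2n^{1+\log_2d}$ steps that ends within distance $\varepsilon$ of $x^*$.*

*(b) If the problem is in general position, there is a run of at most $d+\min(d,m+1)\le n$ steps that ends within distance $\varepsilon$ of $x^*$.*

*Proof.* By Lemma 5.2 there is a chain (5.1) in $\Lambda$, of length at most $d$, from $e$ to a vertex. By Lemma 5.3 it can be continued along any edge path on which the cost decreases. This proves (a).

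For (b) we use a short sequence of pivots, an idea taken from K. Fukuda, H.-J. Lüthi and M. Namiki [15]. Let $B^*$ be the optimal basis, and let
$$\mathcal C=\{x\in\Sigma:\ x_i\ge0\text{ for all } i\notin B^*\}.$$
The reduced costs at $x^*$ are positive, so $x^*$ is the unique minimizer of the cost on $\mathcal C$. Suppose that $x^B\in\mathcal C$ and $B\neq B^*$. Then
$$0>c^T(x^*-x^B)=\sum_{j\notin B}s_j(x^B)\,x_j^*,$$
so $s_j(x^B)<0$ for some $j\in B^*\setminus B$.

Increase $x_j$ from zero, keeping the other nonbasic variables at zero. The cost tends to $-\infty$, so the ray leaves $\mathcal C$. At its last point in $\mathcal C$ a variable with index $i\in B\setminus B^*$ vanishes. This point is the basic solution of $B'=(B\setminus\{i\})\cup\{j\}$, and $x^B\rightsquigarrow x^{B'}$ by Lemma 5.3.

Each such pivot reduces $|B\setminus B^*|$ by one, and initially $|B\setminus B^*|\le\min(d,m+1)$. ∎

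**REMARK 5.5.** The contrast between Theorems 3.6(a) and 5.4(a) is not caused by degeneracy.

First, the polytope defined by (3.1) is simple, that is, at most five variables vanish at any of its points. At most one variable vanishes in each of the pairs $(p,q)$, $(a',b')$ and $(w_1,w_2)$. The conditions $a=0$, $b=0$, $z_1=v_1=0$ and $z_2=v_2=0$ fix four different values of $u$, so at most one of them holds. If some $w_j=0$, one of the pairs $(z_i,v_i)$ contains no zero, and if $z_0=0$, neither does. So at most three of the nine variables $w_j,z_0,z_i,v_i,a,b$ vanish.

Second, change the cost coefficients of the variables other than $p,q$ by at most $\delta$. This changes $\Phi$, the gap, the rate of $(a',b')$ and the right sides of (3.6)–(3.8) by $O(\delta)$. The estimates of Section 3 absorb these errors. For almost every such change all feasible bases are generic. The resulting problem needs $\Omega(\sqrt K)$ feasible steps, while for every $\tau>0$ a bounded number of $\tau$-feasible steps suffices.

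The last result shows that the order $2^{\Omega(L)}$ in Theorem 3.6(a) cannot be increased.

**PROPOSITION 5.6.** *For any problem (1.1) with rational data and any $0<\varepsilon\le1$, there is an interior run of at most $2^{O(L)}\varepsilon^{-2}$ steps that ends with gap at most $\varepsilon$.*

*Proof.* For a positive diagonal matrix $D$, let $\Pi_D=M^T(MDM^T)^{-1}MD$. It is known [16] that $\|\Pi_D\|_\infty\le\chi$ for all $D$, where $1\le\chi\le2^{O(L)}$. Hence $|s_i(x)|\le S:=1+(1+\chi)\|c\|_\infty$ for $x>0$. Use the constant stepsize $h=\varepsilon/(\gamma_2n\chi S^2)$, where $\gamma_2$ is a large absolute constant.

For $x>0$ put $D=\operatorname{Diag}(x_i/(1+hs_i))$. If $g\in T$ and $(I-hJ)g=0$, then $D^{-1}g\in T^\perp$, so $g=0$. Thus $h$ is admissible.

Write $s^2$ for the vector $(s_i^2)$. By (2.2) and (2.1),
$$MD\mu=Mx^+=MX(e-hs)=MD(e-h^2s^2),$$
so that $\mu=e-h^2\Pi_Ds^2$. Therefore $x^+>0$ and $\log(x_i^+/x_i)=-hs_i+O(h^2\chi S^2)$.

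For a minimizer $x^*$ we have $-s^Tx^*=\operatorname{gap}(x)$. Hence $\sum_ix_i^*\log x_i$ increases by at least $h\varepsilon/2$ in each step taken while the gap exceeds $\varepsilon$. This sum starts at zero and never exceeds $n\log n$. ∎

## 6. CONCLUSIONS

Table 1 summarizes the worst case number of steps under the best choice of stepsizes. The first row refers to a gap of $1/4$. The other two refer to problems in general position and to an arbitrarily small distance from the minimizer.

**TABLE 1**

| Condition on the iterates | Lower bound | Upper bound |
|---|---|---|
| $x^k\ge0$ | $2^{\Omega(L)}$, with $n=13$ | $2^{O(L)}$ |
| $x^k\ge-\tau e$, for any $\tau>0$ | $n/2$ | $d+2n^{1+\log_2d}$ |
| none | $n/2$ | $n$ |

The second row is not tight. By Theorem 5.4(a), a lower bound superpolynomial in $n$ in that row would refute the polynomial monotone Hirsch conjecture (see [17]).

The lower bounds concern the iteration (1.3) in exact arithmetic. They do not cover variants that shorten the computed step by a line search, or that change the metric, as the implementation in [2] does during its first few steps. Theorem 5.4 is an existence statement: its stepsizes are chosen with knowledge of the solution and do not constitute a practical rule.
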